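\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm,bm}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\n}{\mathrm{N}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\Ma}{\mathrm{M}_{\rm a}}
\newcommand{\pw}{\mathrm{P}}
\newcommand{\Cd}{\mathrm{C}_{\rm d}}
\newcommand{\Cr}{\mathrm{C}_{\rm r}}
\newcommand{\Cg}{\mathrm{C}_{\rm G}}
\newcommand{\Cz}{\mathrm{C}_0}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\setS}{\mathcal{S}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\title{Capacity Limits for Heavy Messages in Type-Based Unsourced Multiple Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In type-based unsourced multiple access, users that hold the same message send the same codeword, and their signals add coherently. We ask at what rate a receiver can recover the messages held by at least a fraction $\theta$ of $\K$ users, when the multiplicities of the other messages are arbitrary. Although the received power of such a message grows as $\K^2$, the capacity at fixed transmit power stays bounded. Let $\Cz=-\log(1-\theta)$. As $\K\to\infty$, Gaussian codebooks achieve exactly $\Cz$. They are strictly suboptimal at every fixed power, because a structured codebook can exploit the fact that multiplicities are integers. The capacity tends to $2\Cz$ if the power grows slowly with $\K$, and to $(2+\alpha/2)\Cz$ if it grows as $\K^{\alpha}$, $\alpha>0$. Private randomness at the encoders removes the saturation: at power $\pw$, the capacity becomes $(\theta/2+o(1))\log(\K\pw)$.
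\end{abstract}

\section{Introduction}
A node that collects votes, alarms, or target positions from many devices often needs only the most frequent reports. Type-based unsourced multiple access (TUMA)~\cite{ngo}, which combines type-based multiple access~\cite{mergen} with unsourced multiple access (UMA)~\cite{pol}, seems well suited to this task. All users share a codebook, so a message held by $n$ users arrives with $n^2$ times the power of a single user. In this paper, we ask how much rate this power gain buys when the rest of the type is unknown.

Krishnan, Okumus, Ngo, and Durisi~\cite{tuma} bounded the total variation error of TUMA with Gaussian codebooks. They compared Zipf-like types numerically to see which ones are hard to transmit, and found that the power gain lowers the required energy sharply when few messages are active. They give no converse. Stern \emph{et al.}~\cite{stern} obtained an achievability bound for a common alarm message, which comes from a reserved message set and is sent amid independent ordinary messages. Optimal decoding of multiplicities for orthogonal codebooks is studied in~\cite{kazemi}.

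Our question is also related to the heavy-hitter problem for linear sketches. Items of frequency at least $\theta$ among $\M$ items can be found from $O(\theta^{-1}\log\M)$ linear measurements~\cite{cm}. Lower bounds of matching order for such problems are obtained by peeling off items with geometrically decreasing weights~\cite{dipw,jst}, or from the capacity of a Gaussian channel~\cite{pw}. Lower bounds for real inputs can be transferred to integer inputs at the loss of a constant factor~\cite{lift}. Random subsampling by the users is known to be useful before linear aggregation~\cite{gascon}. These results concern noiseless sketches and hold up to constant or logarithmic factors, so they do not determine a capacity.

\paragraph*{Contributions}
We call a message \emph{heavy} if at least a fraction $\theta$ of the users hold it. We study the largest rate at which the heavy messages can be recovered for every type, and we obtain the following results for a large population.
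\begin{itemize}
\item At fixed power, no codebook achieves a rate above $2\Cz$, where $\Cz=-\log(1-\theta)$. This value is approached at high power. For a majority message, $2\Cz$ is two bits per channel use.
\item The Gaussian ensemble of~\cite{tuma} achieves exactly $\Cz$ under optimal decoding. This is optimal at vanishing power and strictly suboptimal at every fixed power.
\item If the users may toss private coins, the capacity grows logarithmically with their number, with pre-log exactly $\theta/2$. An optimal scheme gives up coherent combining.
\end{itemize}
We also find the limiting capacity when the power grows polynomially with the number of users. To our knowledge, these capacities have not been determined before. Our converses use geometric types, an idea we take from~\cite{dipw,jst}. Their peeling argument does not apply directly, because a TUMA code has to work only for one number of users and one noise level. This difference is real: it accounts for the factor $2$.

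\paragraph*{Notation}
Vectors are in boldface, and $[n]=\{1,\dots,n\}$. The $\ell_2$, $\ell_1$, and $\ell_\infty$ norms are $\norm{\cdot}$, $\norm{\cdot}_1$, and $\norm{\cdot}_\infty$. We write $(\bm u,\bm v)$ for the concatenation of two lists, and $\bm u^j=(u_1,\dots,u_j)$. Mutual information, differential entropy, and total variation distance are $I(\cdot\,;\cdot)$, $h(\cdot)$, and $\mathrm{TV}(\cdot,\cdot)$. Rates are in nats unless stated otherwise.

\section{System Model}
We use the channel of~\cite{tuma}. There are $\K$ active users, and $\K$ is known. Each user holds a message in $[\M]$, and at most $\Ma\le\K$ distinct messages are active. The receiver observes
\begin{equation}
\bm Y=\sum_{k=1}^{\K}\bm X_k+\bm Z,\qquad \norm{\bm X_k}^2\le\n\pw
\end{equation}
where $\bm Z\sim\mathcal N(\bm 0,\mathbf I_{\n})$ is independent of the inputs. The multiplicity $n_m$ is the number of users that hold message $m$, and the type is $\bm t=\bm n/\K$. Throughout, $\theta\in(0,1)$ is fixed, and $m$ is heavy if $t_m\ge\theta$.

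A \emph{profile} is a list of at most $\Ma$ positive integers with sum $\K$. Given a profile, we obtain $\bm n$ by assigning its entries to distinct messages drawn uniformly at random. This average over message labels is the quantity controlled by a random-coding bound such as~\cite[Th.~1]{tuma}.

\begin{definition}[Heavy-Message TUMA Code]
An $(\M,\n,\pw,\epsilon)$ code consists of an encoder, common to all users, and a decoder. For every profile, the decoder must output exactly the heavy messages and their multiplicities with probability at least $1-\epsilon$. A \emph{deterministic} encoder assigns a codeword to each message. A \emph{randomized} encoder assigns to each message a distribution on codewords, from which the users sample independently.
\end{definition}

A rate $R$ is achievable if, for fixed $(\K,\Ma,\pw)$ and $\n\to\infty$, there are codes with $\liminf \n^{-1}\log\M\ge R$ and $\epsilon\to0$. We denote the supremum of the achievable rates by $\Cd$ for deterministic encoders and by $\Cr$ for randomized encoders.

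We define $\Cg$ in the same way for the ensemble of~\cite{tuma}. Its codewords are independent $\mathcal N(\bm 0,\pw'\mathbf I_\n)$ vectors, for some $\pw'<\pw$, and a codeword that violates the power constraint is not sent. The decoder is arbitrary, and the error probability is averaged over the codebook. Since there are finitely many profiles, an ensemble whose average error vanishes for each profile contains a single code that is good for all of them. Hence $\Cg\le\Cd\le\Cr$.

These capacities can also be read in terms of total variation. Let $\theta=1-\Delta$ with $\Delta<1/2$, and require $\Prob[\mathrm{TV}(\bm t,\hat{\bm T})>\Delta]\to0$ for every profile that has a heavy message, where $\hat{\bm T}$ is the estimated type. The point mass at the heavy message meets this requirement. Conversely, every type within distance $\Delta$ of $\bm t$ has the heavy message in its support. By Lemma~\ref{lem:list} below, the two formulations have the same capacities.

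\section{Capacity Limits for TUMA}
Let $\Cz=-\log(1-\theta)$. The next two theorems are our main results.

\begin{theorem}[Deterministic Encoders]\label{th:det}
Let $\K\to\infty$ with $\Ma/\log\K\to\infty$. Let $\pw$ depend on $\K$ in such a way that $\K^2\pw\to\infty$ and $\log\pw/\log\K\to\alpha<\infty$.
\begin{enumerate}
\item If $\pw\to\infty$, then $\Cd\to(2+\alpha/2)\,\Cz$.
\item If $\pw\to0$, then $\Cd\to\Cz$.
\item If $\pw$ is constant, then
\begin{equation}
\Cz<\liminf\Cd\le\limsup\Cd\le2\Cz .
\end{equation}
\item In all cases, $\Cg\to\Cz$.
\end{enumerate}
Moreover, for each $R<2\Cz$ there is a power $\pw_0$, depending only on $R$ and $\theta$, at which $\Cd\ge R$ for all $\K$ and $\Ma$.
\end{theorem}

\begin{theorem}[Randomized Encoders]\label{th:rand}
For all $\K$, $\Ma$, and $\pw$,
\begin{equation}\label{eq:randach}
\Cr\ge\frac{\theta}{2}\log(1+\K\pw).
\end{equation}
If $\K\to\infty$, $\Ma\to\infty$, and $\log\pw/\log\K\to\alpha\in(-1,\infty)$, then $\Cr=(\theta/2+o(1))\log(\K\pw)$.
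\end{theorem}

The constant $\Cz$ comes from the type with frequencies $\theta,\theta(1-\theta),\theta(1-\theta)^2,\dots$. Removing its heavy message leaves a copy of the same type, scaled by $1-\theta$. Thus that message adds only $\Cz$ nats of entropy per dimension. We show that $\Cz$ nats per dimension are achievable for every type, even if the receiver knows the \emph{average} of the transmitted vectors only to a fixed precision.

That precision can be reached with an amplitude of order $1/\K$ per user. The resulting received signal is bounded, so it fits between the points of a lattice. Since multiplicities are integers, a second signal drawn from this lattice remains on the lattice after superposition, as in compute-and-forward~\cite{nazer}. Each channel use then delivers two dimensions instead of one.

Both converses apply the code to a population that imitates a smaller one. For deterministic encoders, we multiply all multiplicities by an integer $k$. For randomized encoders, we multiply the heavy one by $k$ and take $k$ independent copies of the remaining messages.

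\subsection{Supporting Lemmas}
The lemmas of this subsection are proved in the appendices. For a random vector $\bm U\in\mathbb R^\n$ that has a finite second moment and is independent of $\bm Z$, and for $\sigma>0$, let
\begin{equation}
I_\sigma(\bm U)=\n^{-1}I(\bm U;\bm U+\sigma\bm Z).
\end{equation}
We first collect some standard properties of this quantity.

\begin{lemma}\label{lem:basic}
\emph{(a)} $I_\sigma(\bm U)\le\frac12\log\big(1+\E\norm{\bm U-\E\bm U}^2/(\n\sigma^2)\big)$.

\emph{(b)} If $c\ge1$, then
\[I_\sigma(\bm U)\le I_\sigma(c\bm U)=I_{\sigma/c}(\bm U)\le I_\sigma(\bm U)+\log c .\]

\emph{(c)} If $\bm U$ and $\bm V$ are independent, then
\[I_\sigma(\bm U+\bm V)-I_\sigma(\bm V)=\n^{-1}I(\bm U;\bm U+\bm V+\sigma\bm Z).\]
This difference is at most $I_\sigma(\bm U)$ and is nonincreasing in $\sigma$.

\emph{(d)} For any jointly distributed $\bm U$ and $\bm V$,
\[|I_\sigma(\bm U)-I_\sigma(\bm V)|\le\tfrac12\log\big(2+4\,\E\norm{\bm U-\bm V}^2/(\n\sigma^2)\big).\]
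\end{lemma}

Fix an encoder and a list $\bm v$ of nonnegative integers. Let $\bm S(\bm v)$ be the sum of the channel inputs when, for each $i$, a group of $v_i$ users holds message $W_i$. Here, the $W_i$ are independent and uniform on $[\M]$. Set $F_\sigma(\bm v)=I_\sigma(\bm S(\bm v))$. The next lemma gives the two ways of imitating a smaller population.

\begin{lemma}\label{lem:fano}
Consider a sequence of codes that achieves $R>0$. Let $\bm v$ have $s$ entries, and let the positive integers $u$ and $k$ satisfy $ku\ge\theta\K$ and $k(u+\norm{\bm v}_1)\le\K$. The following hold as $\n\to\infty$.

\emph{(a)} If the encoders are deterministic, $s+2\le\Ma$, and $\sigma\le1/k$, then $F_\sigma(u,\bm v)-F_\sigma(\bm v)\ge R-o(1)$.

\emph{(b)} If the encoders are randomized, $ks+2\le\Ma$, and $\sigma\le1/\sqrt k$, then $F_\sigma(u,\bm v)-F_\sigma(\bm v)\ge R/k-o(1)$.
\end{lemma}

For achievability, it is enough to find a short list.

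\begin{lemma}\label{lem:list}
The capacities $\Cd$, $\Cr$, and $\Cg$ do not change if the decoder only has to output a list that contains all heavy messages and whose size is bounded as $\n\to\infty$.
\end{lemma}

Such a list can be computed from a coarse version of the average codeword. It is essential that the precision $\eta$ below does not depend on $\K$.

\begin{lemma}\label{lem:robust}
For each $R_0\in(0,\Cz)$, there is an $\eta>0$, depending only on $R_0$ and $\theta$, with the following property. Fix $\K$, and let $\bm G_1,\dots,\bm G_\M$ be independent $\mathcal N(\bm 0,\mathbf I_L)$ vectors, where $\M\le e^{LR_0}$. There is a decoder, depending on these vectors, that maps $\mathbb R^L$ to lists of size at most $\K$. For each type $\bm t$, with probability tending to one as $L\to\infty$, it maps \emph{every} $\bm y$ with
\begin{equation}\label{eq:eta}
\Big\lVert\bm y-\sum_m t_m\bm G_m\Big\rVert\le\eta\sqrt L
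\end{equation}
to a list that contains all heavy messages.
\end{lemma}

To use polynomially large power, we pack $a$ integers into $b\le a$ channel uses. We do so with the construction from~\cite[Ch.~I]{schmidt}, which shows that the exponent in Siegel's lemma is sharp.

\begin{lemma}\label{lem:pack}
Fix integers $a\ge b\ge1$. For every $H\ge1$, there is a matrix $\mathbf A\in\mathbb Z^{b\times a}$ with entries of size $O(H^{a/b-1})$ that is injective on $\mathbb Z^a\cap[-H,H]^a$.
\end{lemma}

The last lemma bounds the entropy of the interference caused by a Gaussian codebook. It is a common-codebook version of a known property of random codes in interference networks~\cite{baccelli,bandemer}.

\begin{lemma}\label{lem:gauss}
Fix $n_1,\dots,n_J$. Let $\mathcal C=(\bm C_m)_{m\in[\M]}$ consist of independent $\mathcal N(\bm 0,\pw'\mathbf I_\n)$ vectors, with $\liminf\n^{-1}\log\M\ge R>0$. Draw $W_1,\dots,W_J$ uniformly without replacement, and let $\bm Y=\sum_jn_j\bm C_{W_j}+\bm Z$. Then $\liminf \n^{-1}h(\bm Y|\mathcal C)$ is at least
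\begin{equation}
\min_{\setS\subseteq[J]}\Big\{|\setS|R+\tfrac12\log\Big(2\pi e\Big(1+\pw'\sum_{j\notin\setS}n_j^2\Big)\Big)\Big\}.
\end{equation}
\end{lemma}

\subsection{Proof of Theorem~\ref{th:det}}
\subsubsection{Codebook Generation}
Fix $R_0\in(0,\Cz)$, and take $\eta$ from Lemma~\ref{lem:robust}. Fix integers $b\ge1$ and $a$, with either $a=0$ or $a\ge b$. We divide the frame into blocks of $b$ channel uses, and set $L=(a+b)\lfloor\n/b\rfloor$ and $\M=\lfloor e^{LR_0}\rfloor$. The rate tends to $(1+a/b)R_0$.

Let $Q$ be an integer, chosen below independently of $\K$. Let $\phi$ map each coordinate to the nearest point of $\{i/Q: i\in\mathbb Z,\ |i|\le Q^2\}$. If $a\ge b$, take $\mathbf A$ from Lemma~\ref{lem:pack} with $H=\K Q^2$.

Draw the vectors $\bm G_m$ of Lemma~\ref{lem:robust}, and assign $a+b$ of their coordinates to each block. If the coordinates of $\bm G_m$ in a block are $(\bm G'_m,\bm G''_m)\in\mathbb R^a\times\mathbb R^b$, then the codeword of $m$ in that block is
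\begin{equation}\label{eq:code}
4Q^3\mathbf A\,\phi(\bm G'_m)+\frac{Q}{\K}\,\phi(\bm G''_m).
\end{equation}
The first term is absent if $a=0$. Since $|\phi|\le Q$, there is a constant $c$, independent of $\K$, such that every codeword meets the power constraint if
\begin{equation}\label{eq:power}
\pw\ge\begin{cases}c\,\K^{-2}, & a=0\\ c\,\K^{2(a/b-1)}, & a\ge b.\end{cases}
\end{equation}

\subsubsection{Decoder}
In a given block, let $(\bm V',\bm V'')=\sum_mt_m\phi(\bm G'_m,\bm G''_m)$. This vector lies in $[-Q,Q]^{a+b}$, and $\K Q\bm V'\in\mathbb Z^a\cap[-H,H]^a$. The received block is
\begin{equation}
4Q^2\mathbf A(\K Q\bm V')+Q\bm V''+\bm Z'
\end{equation}
where $\bm Z'\sim\mathcal N(\bm 0,\mathbf I_b)$. The decoder rounds it to the lattice $4Q^2\mathbb Z^b$. If $\norm{\bm Z'}_\infty<Q^2$, then $\norm{Q\bm V''+\bm Z'}_\infty<2Q^2$, and rounding returns the first term. By injectivity, this term determines $\bm V'$. The remainder, divided by $Q$, is $\bm V''+\bm Z'/Q$.

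The decoder clips these two estimates to $[-Q,Q]$, and uses zero if the lattice point has no preimage. It then concatenates the estimates from all blocks into $\bm y\in\mathbb R^L$ and applies the decoder of Lemma~\ref{lem:robust}.

\subsubsection{Error Analysis}
By Chebyshev's inequality, $\Prob[\norm{\bm Z'}_\infty\ge Q^2]\le b/Q^4$. Hence, with $G\sim\mathcal N(0,1)$, each coordinate of $\bm y-\sum_mt_m\bm G_m$ has second moment at most
\begin{equation}
2\,\E\big[(\phi(G)-G)^2\big]+2\big(Q^{-2}+4Q^2\cdot bQ^{-4}\big).
\end{equation}
We choose $Q$ so that this is less than $\eta^2$. The blocks are independent and identically distributed, so~\eqref{eq:eta} holds with probability tending to one. Lemmas~\ref{lem:list} and~\ref{lem:robust} now give $\Cd\ge(1+a/b)R_0$ whenever~\eqref{eq:power} holds.

Taking $a=0$ shows that $\liminf\Cd\ge\Cz$. Taking $a=b=1$ proves the last sentence of the theorem, as well as the lower bound in part 1 for $\alpha=0$. For $\alpha>0$, we let $a/b$ approach $1+\alpha/2$ from below.

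For the strict inequality in part 3, let $\pw_0$ be a power at which the rate $3\Cz/2$ is achievable for all $\K$, and let $f=\min\{1/2,\pw/(2\pw_0)\}$. Write each message as a pair. Send its first component in a fraction $f$ of the frame, at rate $3\Cz/2$ and power $\pw_0$. Send its second component in the rest of the frame at rate $R_0$, using $a=0$. For large $\K$, this needs a power of at most $\pw/2$, so the overall constraint holds.

With probability tending to one, the active messages differ in both components. The product of the two decoded lists then contains all heavy messages. Letting $R_0\uparrow\Cz$ gives $\liminf\Cd\ge(1+f/2)\Cz$.

\subsubsection{Converse}
Choose integers $p$ and $\kappa$ such that $r=p^{1/\kappa}>1/(1-\theta)$. Such a ratio $r$ can be arbitrarily close to $1/(1-\theta)$. Fix $\theta'\in(\theta,1-1/r)$. For a constant $D$, define
\begin{equation}
u_j=\lceil Dr^{j-1}\rceil\ \ (j\le\kappa),\qquad u_{j+\kappa}=p\,u_j\ \ (j\ge1)
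\end{equation}
and let $s_j=u_1+\dots+u_j$. Since $Dr^{j-1}\le u_j\le(D+1)r^{j-1}$, we can choose $D$ so large that $u_j\ge\theta's_j$ for all $j$.

Let $J$ be the largest index with $s_J\le(1-\theta/\theta')\K$. Then $J=\log\K/\log r+O(1)$, so $J+1\le\Ma$ for large $\K$. For $j\le J$, the integer $k_j=\lfloor\K/s_j\rfloor$ satisfies $k_js_j\le\K$ and
\begin{equation}
k_ju_j\ge\theta'k_js_j\ge\theta'(\K-s_j)\ge\theta\K .
\end{equation}
If $R>0$ is achievable, Lemma~\ref{lem:fano}(a) therefore gives
\begin{equation}\label{eq:step}
F_\sigma(\bm u^j)-F_\sigma(\bm u^{j-1})\ge R-o(1)\quad\text{for }\sigma\le s_j/\K .
\end{equation}
We set $\sigma=1/\K$ and sum over $j\in[J]$. The total variance of $\bm S(\bm u^J)$ is at most $\K^2\n\pw$. By Lemma~\ref{lem:basic}(a), letting $\n\to\infty$ yields
\begin{equation}
JR\le\tfrac12\log(1+\K^4\pw).
\end{equation}
Hence $\limsup\Cd\le(2+\alpha/2)\log r$. This proves the upper bounds in parts 1 and 3.

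For part 2, we set $\sigma=s_{J-\kappa}/\K$, which is bounded away from zero as $\K\to\infty$. We sum~\eqref{eq:step} over $J-\kappa<j\le J$ only. Since $\bm u^J=(\bm u^\kappa,p\,\bm u^{J-\kappa})$, Lemma~\ref{lem:basic}(a)--(c) gives
\begin{align}
\kappa R-o(1)&\le F_\sigma(\bm u^\kappa)+F_\sigma(p\,\bm u^{J-\kappa})-F_\sigma(\bm u^{J-\kappa})\nonumber\\
&\le\tfrac12\log\big(1+\pw\norm{\bm u^\kappa}^2/\sigma^2\big)+\log p .
\end{align}
Thus $\Cd\le\log r+O(\pw)$, and part 2 follows.

\subsubsection{Gaussian Codebooks}
For achievability, take $\pw'=\pw/2$ and $\bm C_m=\sqrt{\pw'}\bm G_m$. With probability tending to one, no active codeword violates the power constraint, and $\bm y=\bm Y/(\K\sqrt{\pw'})$ satisfies~\eqref{eq:eta}, provided that $\K^2\pw'>\eta^{-2}$. Hence $\liminf\Cg\ge\Cz$.

For the converse, fix $r>1/(1-\theta)$, and suppose that some $R\ge\log r$ is achievable with some $\pw'<\pw$. Let $\beta=\pw'\theta^2\K^2/(r^2-1)$, and choose $J=O(\log\K)$ such that $\beta r^{-2J}\le1/\K$. For large $\K$, the multiplicities $n_j=\lceil\theta\K r^{-j}\rceil$, $0\le j\le J$, have sum less than $\K$. We give the remaining users one more message, reveal it to the decoder, and remove it from the codebook and from $\bm Y$.

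We may ignore the truncation of codewords, since it affects $\bm Y$ with vanishing probability. The message $W_0$ of multiplicity $n_0$ is heavy, so Fano's inequality gives
\begin{equation}\label{eq:gfano}
\n R-o(\n)\le h(\bm Y)-h(\bm Y|W_0,\mathcal C).
\end{equation}
Here $\bm Y$ is white Gaussian with variance at most $1+(1+o(1))r^2\beta$, where $o(1)$ refers to $\K\to\infty$. If $\setS\subseteq[J]$ has $i$ elements, then
\begin{align}
1+\pw'\sum_{j\in[J]\setminus\setS}n_j^2&\ge1+\beta(r^{-2i}-r^{-2J})\nonumber\\
&\ge(1-1/\K)(1+\beta)r^{-2i}.
\end{align}
We apply Lemma~\ref{lem:gauss} to the codebook without $W_0$. Because $R\ge\log r$, it bounds $\liminf\n^{-1}h(\bm Y|W_0,\mathcal C)$ from below by $\frac12\log(2\pi e(1-1/\K)(1+\beta))$. Substituting in~\eqref{eq:gfano}, we obtain $R\le\log r+o(1)$, uniformly in $\pw'$. This proves part 4.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:rand}}
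\subsubsection{Codebook Generation}
Fix $\pw'<\pw$, $R_1<\log(1+\K\pw')/(2\K)$, and $0<R<\theta\K R_1$. Let $\M=\lceil e^{\n R}\rceil$ and $\M_1=\lceil e^{\n R_1}\rceil$. Draw a uniformly random function $g:[\n]\times[\M]\to[\M_1]$. Draw also an independent $\mathcal N(\bm 0,\pw'\mathbf I_\n)$ codeword for each pair in $[\n]\times[\M_1]$, and replace it by zero if it violates the power constraint. A user with message $m$ privately draws a uniform label $d\in[\n]$ and sends the codeword of $(d,g(d,m))$.

\subsubsection{Decoder and Error Analysis}
With probability tending to one, the $\K$ labels are distinct. The receiver first finds the $\K$ transmitted pairs by joint typicality, as in ordinary UMA. A candidate set with $j$ unsent pairs is typical with probability at most $e^{-\n(\log(1+j\pw')/2-\delta)}$, where $\delta>0$ is arbitrarily small. There are at most $2^\K(\n\M_1)^j$ such sets. By concavity, $jR_1<\frac12\log(1+j\pw')$ for all $j\in[\K]$, so this step fails with vanishing probability.

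The receiver then lists each $m$ for which at least $\theta\K$ decoded pairs have the form $(d,g(d,m))$. All heavy messages are listed. The expected number of inactive messages that are listed is at most $\M\,2^\K\M_1^{-\theta\K}\to0$. Lemma~\ref{lem:list} gives~\eqref{eq:randach}.

\subsubsection{Converse}
We first split the population into groups to which Lemma~\ref{lem:fano}(b) applies. Define
\begin{equation}
x_1=1,\qquad k_i=\lfloor1/x_i\rfloor,\qquad x_{i+1}=x_i-\theta/k_i .
\end{equation}
We claim that $0<x_{i+1}\le(1-\theta)x_i$. This is clear for $i=1$. For $i\ge2$, it follows by induction from $\theta\le1-x_i<k_ix_i\le1$.

Fix integers $T$ and $J$. The constants implied by $O(\cdot)$ below depend only on $T$, $J$, and $\theta$. Let $\Lambda=\K^{1/(2J)}$, and let $\bm u$ have entries $u_i=\lceil\theta\K/k_i\rceil$, $i\in[T]$. Let $\bm v$ have entries $\lfloor u_i\Lambda^{-j}\rfloor$, $i\in[T]$, $j\in[J]$. Since $\norm{\bm v}_1=o(\K)$, for large $\K$ and every $i\in[T]$ we have
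\begin{equation}
\sum_{l=i}^{T}u_l+\norm{\bm v}_1=(x_i-x_{T+1}+o(1))\K\le\K/k_i .
\end{equation}
Let $\sigma=k_T^{-1/2}$. We apply Lemma~\ref{lem:fano}(b) with $u_i$, $k_i$, and the list $(u_{i+1},\dots,u_T,\bm v)$. This requires only a bounded number of active messages. Summing over $i$ and using $\sum_i\theta/k_i=1-x_{T+1}$, we find that every achievable $R$ satisfies, as $\n\to\infty$,
\begin{equation}\label{eq:rlow}
F_\sigma(\bm u,\bm v)-F_\sigma(\bm v)\ge(1-x_{T+1})R/\theta-o(1).
\end{equation}

We now bound the left-hand side from above. Let $W_{i0}$ be the message of the group of size $u_i$, and let $W_{ij}$ be that of the group of size $\lfloor u_i\Lambda^{-j}\rfloor$. Let $\bm\mu(m)$ be the mean codeword of message $m$, so that $\norm{\bm\mu(m)}^2\le\n\pw$. Set
\begin{align}
\bm V&=\sum_{i=1}^{T}\sum_{j=1}^{J}u_i\Lambda^{-j}\bm\mu(W_{ij})\\
\bm U&=\sum_{i=1}^{T}\sum_{j=0}^{J-1}u_i\Lambda^{-j}\bm\mu(W_{ij}).
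\end{align}
Then $\bm U$ has the same distribution as $\Lambda\bm V$.

The differences $\bm S(\bm v)-\bm V$ and $\bm S(\bm u,\bm v)-\bm U$ have second moments $O(\n\K\pw)$. Indeed, the users' deviations from their mean codewords are uncorrelated and contribute at most $\n\K\pw$. Rounding the group sizes contributes $O(\n\pw)$. Finally, the $T$ groups with $j=J$, which are missing from $\bm U$, have at most $\sqrt\K$ users each.

Let $\tau=\sqrt{\K\pw}$, which exceeds $\sigma$ for large $\K$. Lemma~\ref{lem:basic}(b) and (d) give
\begin{align}
F_\sigma(\bm u,\bm v)&\le F_\tau(\bm u,\bm v)+\log(\tau/\sigma)\nonumber\\
&\le I_\tau(\Lambda\bm V)+\log\tau+O(1)\nonumber\\
&\le I_\tau(\bm V)+\log(\Lambda\tau)+O(1)\nonumber\\
&\le F_\sigma(\bm v)+\log(\Lambda\tau)+O(1).
\end{align}
Combining this with~\eqref{eq:rlow}, we obtain
\begin{equation}
\big(1-(1-\theta)^T\big)\frac{\Cr}{\theta}\le\frac12\log(\K\pw)+\frac{\log\K}{2J}+O(1).
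\end{equation}
Since $\alpha>-1$, the ratio $\log\K/\log(\K\pw)$ stays bounded. We divide by $\log(\K\pw)$, let $\K\to\infty$, and then let $T,J\to\infty$.\hfill$\square$

\section{Numerical Results}
The advantage of randomization is visible for moderate numbers of users. To show this, we derive a bound on $\Cd$ for specific finite $\K$. Let $\Ma=\K$, let $\lambda=1/(1-\theta)$ be an integer, and let $\K=1+\lambda+\dots+\lambda^J$ with $J\ge1$. We apply Lemma~\ref{lem:fano}(a) with $k=1$, $u=\lambda^J$, and $\bm v=(\lambda^{J-1},\dots,1)$. The vector $\bm S(u,\bm v)/\lambda$ is distributed as $\bm S(\bm v)$ plus an independent codeword divided by $\lambda$. Hence, Lemma~\ref{lem:basic} gives
\begin{equation}\label{eq:finite}
\Cd\le\log\lambda+\tfrac12\log(1+\pw/\lambda^2).
\end{equation}

Table~\ref{tab} compares~\eqref{eq:finite} with~\eqref{eq:randach} for $\pw=1$. The value $\theta=0.95$ corresponds to the total variation level $0.05$ used in~\cite{tuma}. For a majority message, private coins beat every deterministic codebook with only $31$ users.

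\begin{table}[t]
\centering
\caption{Capacity bounds in bits per channel use, for $\pw=1$}
\label{tab}
\begin{tabular}{crcc}
\hline
$\theta$ & $\K$ & $\Cd$ is at most & $\Cr$ is at least\\
\hline
$0.5$ & $31$ & $1.17$ & $1.25$\\
$0.5$ & $1\,023$ & $1.17$ & $2.50$\\
$0.5$ & $1\,048\,575$ & $1.17$ & $5.00$\\
$0.95$ & $8\,421$ & $4.33$ & $6.19$\\
$0.95$ & $168\,421$ & $4.33$ & $8.24$\\
$0.95$ & $3\,368\,421$ & $4.33$ & $10.29$\\
\hline
\end{tabular}
\end{table}

The bound~\eqref{eq:finite} also shows that the full factor $2$ in Theorem~\ref{th:det} is a high-power effect. Its right-hand side reaches $2\Cz$ only at $\pw=\lambda^4-\lambda^2$. This is about $11$~dB for $\theta=0.5$ and $52$~dB for $\theta=0.95$.

\section{Conclusion}
When the type is unknown, the coherent power gain of TUMA does not give the heavy messages a rate that grows with the population. Gaussian codebooks saturate at $\Cz$, and the best codebooks saturate at $2\Cz$ at high fixed power. Private coins give a rate of $(\theta/2)\log\K$, and this pre-log is optimal.

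Our results take the blocklength to infinity before the number of users, so they do not replace finite-blocklength bounds such as that of~\cite{tuma}. We have not determined the value of $\Cd$ between $\Cz$ and $2\Cz$ at a given fixed power, nor its limit when $\Ma$ is of order $\log\K$.

\appendices
\section{Proof of Lemma~\ref{lem:basic}}
We have $\n I_\sigma(\bm U)=h(\bm U+\sigma\bm Z)-h(\sigma\bm Z)$. Part (a) is the Gaussian maximum-entropy bound. In (b), the first inequality is data processing, and the second follows from $h(\bm U+\sigma\bm Z/c)\le h(\bm U+\sigma\bm Z)$. The identity in (c) follows from the entropy expression, and the two claims after it follow from data processing.

For (d), let $\bm Z_1$ and $\bm Z_2$ be independent copies of $\bm Z$. The output $\bm U+\sigma\bm Z$ can be obtained by adding $\bm V+\sigma\bm Z_1/\sqrt2$ and $\bm U-\bm V+\sigma\bm Z_2/\sqrt2$. These are the outputs of two parallel channels with independent noises. Hence
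\[I_\sigma(\bm U)\le I_{\sigma/\sqrt2}(\bm V)+I_{\sigma/\sqrt2}(\bm U-\bm V).\]
Apply (b) to the first term and (a) to the second, and then exchange the roles of $\bm U$ and $\bm V$.

\section{Proof of Lemma~\ref{lem:fano}}
For (a), consider the list $(ku,k\bm v)$. For (b), consider $(ku,\bm v,\dots,\bm v)$ with $k$ copies of $\bm v$. In both cases, we obtain a profile by dropping the zero entries and giving any remaining users one more message.

Drawing the messages independently, rather than without replacement, changes the error probability by at most $\K^2/\M\to0$. The message $W$ of multiplicity $ku$ is heavy. Thus, with probability tending to one, it belongs to a decoded list of at most $\K$ messages. Fano's inequality gives $I(W;\bm Y)\ge\n R-o(\n)$. The signal of the additional message is independent of all other terms, so removing it from $\bm Y$ does not decrease $I(W;\bm Y)$.

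In case (a), we then have $\bm Y/k=\bm S(u)+\bm S(\bm v)+\bm Z/k$, and the claim follows from Lemma~\ref{lem:basic}(c).

In case (b), we split the $ku$ users that hold $W$ into $k$ equal groups. This gives $\bm Y=\bm Y_1+\dots+\bm Y_k$, where the $\bm Y_i$ are conditionally independent given $W$, and each has the form $\bm S(u)+\bm S(\bm v)+\bm Z/\sqrt k$. Therefore
\begin{align*}
I(W;\bm Y)&\le k\,I(W;\bm Y_1)\\
&\le k\,I\big(\bm S(u);\bm S(u)+\bm S(\bm v)+\bm Z/\sqrt k\big)
\end{align*}
and Lemma~\ref{lem:basic}(c) applies again.

\section{Proof of Lemma~\ref{lem:list}}
Append $\n'=\lceil\sqrt\n\rceil$ channel uses, in which message $m$ is sent as a signature $\bm B_m$ with independent, equiprobable entries $\pm\sqrt\pw$. Let $\bm Y'$ be the corresponding output. The list is computed from the first $\n$ outputs, so it is independent of the signatures and of the new noise.

For each listed $m$, the statistic $\langle\bm Y',\bm B_m\rangle/(\n'\pw)$ has mean $n_m$ and variance $O(1/\n')$. Rounding it recovers the multiplicities of all listed messages with probability tending to one. The decoder keeps those that are at least $\theta\K$. The asymptotic rate is unchanged. For the Gaussian ensemble, the same argument applies with the last $\n'$ coordinates of the codewords as signatures and with $\pw'$ in place of $\pw$.

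\section{Proof of Lemma~\ref{lem:robust}}
Fix $R_0<R_1<\rho<\Cz$, and let $q=e^{-\rho}$, so that $q>1-\theta$.

\emph{Step 1: an inequality for sequences.}
Let $\mathcal B$ be the set of sequences $b_1\ge b_2\ge\dots\ge0$ with $b_1\ge\theta$ and $\sum_ib_i\le1$. Write $v_j=(\sum_{i>j}b_i^2)^{1/2}$ for $j\ge0$. We claim that there is a $\gamma\in(0,1)$ such that every sequence in $\mathcal B$ satisfies
\begin{equation}\label{eq:gap}
v_j\le q^jv_0-\gamma\quad\text{for some }j .
\end{equation}

For $x\ge0$, we have $x=\frac14\int_0^\infty\min\{x^2,z\}z^{-3/2}\,dz$. Also, $\sum_i\min\{b_i^2,z\}=\min_{j\ge0}\{jz+v_j^2\}$. Hence
\begin{equation}\label{eq:int}
\sum_ib_i=\frac14\int_0^\infty\min_{j\ge0}\{jz+v_j^2\}\,z^{-3/2}\,dz .
\end{equation}
Suppose that $v_j\ge q^jv_0$ for all $j$. The geometric sequence $v_0\sqrt{1-q^2}\,q^{i-1}$ has tail norms exactly $q^jv_0$, and the right-hand side of~\eqref{eq:int} is nondecreasing in each $v_j$. Thus $\sum_ib_i\ge v_0\sqrt{1-q^2}/(1-q)$. Moreover, $b_1^2=v_0^2-v_1^2\le v_0^2(1-q^2)$. It follows that $\sum_ib_i\ge\theta/(1-q)>1$, a contradiction.

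So the function $\sup_j(q^jv_0-v_j)$ is positive on $\mathcal B$. It is Lipschitz in the $\ell_2$ norm. The set $\mathcal B$ is compact in $\ell_2$, because it is closed and its elements satisfy $b_i\le1/i$. This proves~\eqref{eq:gap}.

\emph{Step 2: the decoder.}
Let $\tau=\gamma/4$. Choose $\nu\in(0,1)$ so small that $\omega=(1+\nu)/(1-\nu)$ satisfies $\omega<e^{\rho-R_1}$ and $\omega\le1+\gamma/4$. Set $\eta=\nu\tau$. None of these constants depends on $\K$.

For $\setS\subseteq[\M]$, let $d_{\bm y}(\setS)$ be the distance from $\bm y$ to the span of $\{\bm G_m:m\in\setS\}$, divided by $\sqrt L$. The decoder outputs a set $\hat\setS$ that minimizes
\begin{equation}
\Phi_{\bm y}(\setS)=e^{\rho|\setS|}\big(d_{\bm y}(\setS)+\tau\big)
\end{equation}
over $|\setS|\le\K$. Let $\bm s=\sum_mt_m\bm G_m$. Under~\eqref{eq:eta}, we have $|d_{\bm y}-d_{\bm s}|\le\nu\tau$. Hence
\begin{equation}\label{eq:near}
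\Phi_{\bm s}(\hat\setS)\le\omega\,\Phi_{\bm s}(\setS)\quad\text{whenever }|\setS|\le\K .
\end{equation}
The events considered below do not involve $\bm y$.

\emph{Step 3: no inactive message is listed.}
Let $\setS$ be a set of active messages, and let $\mathcal F$ be a set of $f\ge1$ inactive ones, with $|\setS|+f\le\K$. By rotational invariance, $d_{\bm s}(\setS\cup\mathcal F)^2=B\,d_{\bm s}(\setS)^2$, where $B$ has the beta distribution with parameters $(L-|\setS|-f)/2$ and $f/2$. The normalizing constant of its density is polynomial in $L$, so
\[\Prob\big[B\le e^{-2fR_1}\big]\le e^{-LfR_1+o(L)}.\]
For each $f$, there are at most $2^\K e^{LfR_0}$ pairs $(\setS,\mathcal F)$. Thus, with probability tending to one, all pairs satisfy
\[\Phi_{\bm s}(\setS\cup\mathcal F)\ge e^{(\rho-R_1)f}\Phi_{\bm s}(\setS)>\omega\,\Phi_{\bm s}(\setS).\]
By~\eqref{eq:near}, the set $\hat\setS$ then contains only active messages.

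\emph{Step 4: no heavy message is missed.}
By the law of large numbers, $d_{\bm s}(\setS)^2\to\sum_{m\notin\setS}t_m^2$ in probability, simultaneously for all of the at most $2^\K$ sets $\setS$ of active messages.

Suppose that $\hat\setS$ misses a heavy message. Then the frequencies of the messages outside $\hat\setS$, sorted and padded with zeros, form a sequence in $\mathcal B$. Take $j$ from~\eqref{eq:gap}. We may assume that $j$ does not exceed the number of nonzero terms, since lowering $j$ to that number preserves~\eqref{eq:gap}. Add the $j$ most frequent missing messages to $\hat\setS$, and apply~\eqref{eq:near} to the resulting set. Since $v_j\le1$ and $\omega\le2$, we obtain
\[q^jv_0\le\omega(v_j+\tau)+o(1)\le v_j+\tfrac34\gamma+o(1).\]
For large $L$, this contradicts~\eqref{eq:gap}.

\section{Proof of Lemma~\ref{lem:pack}}
If $a=b$, take the identity matrix. Otherwise, let $d=a-b$. By Bertrand's postulate, there are distinct primes $p_{ij}$, $i\in[d]$, $j\in[b]$, that exceed $(2H)^{1/b}$ and are $O(H^{1/b})$. Define
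\[(\mathbf A\bm z)_j=\Big(\prod_{i=1}^dp_{ij}\Big)\Big(z_{d+j}+\sum_{i=1}^d\frac{z_i}{p_{ij}}\Big),\qquad j\in[b].\]
The entries of $\mathbf A$ are integers of size $O(H^{d/b})$.

Suppose that $\mathbf A\bm z=\bm 0$ for some $\bm z\in\mathbb Z^a$ with $\norm{\bm z}_\infty\le2H$. Reducing row $j$ modulo $p_{ij}$ shows that $p_{ij}$ divides $z_i$. Hence, for $i\in[d]$, the entry $z_i$ is divisible by $\prod_jp_{ij}>2H$, so it is zero. Row $j$ then gives $z_{d+j}=0$.

\section{Proof of Lemma~\ref{lem:gauss}}
Let $\varphi$ be the density of $\bm Z$, and let $\bm W'$ be an independent copy of $\bm W=(W_1,\dots,W_J)$. Given $\mathcal C$, the density of $\bm Y$ is
\[p(\bm y|\mathcal C)=\E_{\bm W'}\Big[\varphi\Big(\bm y-\sum_jn_j\bm C_{W'_j}\Big)\Big].\]
By symmetry, we may fix $\bm W$ when computing $h(\bm Y|\mathcal C)=-\E\log p(\bm Y|\mathcal C)$.

For $\setS\subseteq[J]$, let $\pi_\setS$ be the probability that $\setS$ is exactly the set of indices $j$ for which $W_j$ appears in $\bm W'$. Then $\pi_\setS\le(J/\M)^{|\setS|}$. Averaging $p(\bm y|\mathcal C)$ over the unsent codewords gives $\sum_\setS\pi_\setS q_\setS(\bm y)$, where $q_\setS$ is a probability density that depends only on the codewords $(\bm C_{W_j})_{j\in\setS}$. Let $p_\setS$ be the true conditional density of $\bm Y$ given these codewords. Then $\E[q_\setS(\bm Y)/p_\setS(\bm Y)]=1$.

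The unsent codewords are independent of $\bm Y$ and of the sent ones. Applying Jensen's inequality twice, we obtain
\begin{align*}
h(\bm Y|\mathcal C)&\ge-\E\log\sum_\setS\pi_\setS q_\setS(\bm Y)\\
&\ge-\E\log\max_\setS\pi_\setS p_\setS(\bm Y)-\E\log\sum_\setS\frac{q_\setS(\bm Y)}{p_\setS(\bm Y)}\\
&\ge\E\min_\setS\Big\{|\setS|\log\frac{\M}{J}-\log p_\setS(\bm Y)\Big\}-J\log2 .
\end{align*}
The density $p_\setS$ is white Gaussian with variance $\sigma_\setS^2=1+\pw'\sum_{j\notin\setS}n_j^2$. Hence $-\n^{-1}\log p_\setS(\bm Y)$ converges in mean to $\frac12\log(2\pi e\sigma_\setS^2)$. Since there are finitely many sets $\setS$, the lemma follows.

\begin{thebibliography}{16}
\bibitem{ngo} K.-H. Ngo, D. P. Krishnan, K. Okumus, G. Durisi, and E. G. Str\"om, ``Type-based unsourced multiple access,'' in \emph{Proc. IEEE SPAWC}, 2024.
\bibitem{mergen} G. Mergen and L. Tong, ``Type based estimation over multiaccess channels,'' \emph{IEEE Trans. Signal Process.}, vol. 54, no. 2, 2006.
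\bibitem{pol} Y. Polyanskiy, ``A perspective on massive random-access,'' in \emph{Proc. IEEE ISIT}, 2017.
\bibitem{tuma} D. P. Krishnan, K. Okumus, K.-H. Ngo, and G. Durisi, ``An achievability bound for type-based unsourced multiple access,'' arXiv:2504.19916, 2025.
\bibitem{stern} K. Stern, A. E. Kal{\o}r, B. Soret, and P. Popovski, ``Massive random access with common alarm messages,'' arXiv:1901.06339, 2019.
\bibitem{kazemi} M. Kazemi and M. Ozates, ``Exact joint MAP decoding for unknown load and message counts in orthogonal unsourced random access,'' arXiv:2610.20389, 2026.
\bibitem{cm} G. Cormode and S. Muthukrishnan, ``An improved data stream summary: The count-min sketch and its applications,'' \emph{J. Algorithms}, vol. 55, no. 1, 2005.
\bibitem{dipw} K. Do Ba, P. Indyk, E. Price, and D. P. Woodruff, ``Lower bounds for sparse recovery,'' in \emph{Proc. ACM-SIAM SODA}, 2010.
\bibitem{jst} H. Jowhari, M. Sa\u{g}lam, and G. Tardos, ``Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems,'' in \emph{Proc. ACM PODS}, 2011.
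\bibitem{pw} E. Price and D. P. Woodruff, ``$(1+\epsilon)$-approximate sparse recovery,'' in \emph{Proc. IEEE FOCS}, 2011.
\bibitem{lift} E. Gribelyuk, H. Lin, D. P. Woodruff, H. Yu, and S. Zhou, ``Lifting linear sketches: Optimal lower bounds and adversarial robustness,'' in \emph{Proc. ACM STOC}, 2025.
\bibitem{gascon} A. Gasc\'on, P. Kairouz, Z. Sun, and A. T. Suresh, ``Federated heavy hitter recovery under linear sketching,'' arXiv:2307.13347, 2023.
\bibitem{nazer} B. Nazer and M. Gastpar, ``Compute-and-forward: Harnessing interference through structured codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 10, 2011.
\bibitem{schmidt} W. M. Schmidt, \emph{Diophantine Approximations and Diophantine Equations}, Lecture Notes in Mathematics, vol. 1467. Springer, 1991.
\bibitem{baccelli} F. Baccelli, A. El Gamal, and D. N. C. Tse, ``Interference networks with point-to-point codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 5, 2011.
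\bibitem{bandemer} B. Bandemer, A. El Gamal, and Y.-H. Kim, ``Optimal achievable rates for interference networks with random codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, no. 12, 2015.
\end{thebibliography}
\end{document}
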